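# Time Times Bits: The Communication Cost of Parallel Speedup in Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits must be exchanged to speed up strongly convex finite-sum optimization when every machine can read the dataset. With $n$ components, condition number $\kappa$ and large dimension $d$, the parallel time $T$ and the least total number of bits $B$ satisfy
$$T\cdot B=\tilde\Theta\big(d(n+\kappa)\big).$$
This holds throughout the range in which parallelism helps, from $T\approx\sqrt\kappa$ to $T\approx n+\sqrt{n\kappa}$. The upper bound comes from an accelerated algorithm that quantizes both models and gradients and contacts different workers at different rates. It attains linear speedup with about $\sqrt{\min\{n,\kappa\}}$ times less communication than mini-batch Katyusha. The lower bound holds for all randomized protocols, with arbitrary query points and arbitrary message encodings. We also obtain the matching tradeoff between time and communication rounds.

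## 1 Introduction

Data parallel training spends communication to save time. A master sends the model to its workers, the workers evaluate gradients, and the master combines their replies. Adding workers shortens the computation and increases the traffic.

The traffic depends on the length of the messages and on their number. Yu, Wu and Huang [21] addressed the length. Their *double quantization* scheme rounds both the model and the gradient, and they combined it with variance reduction, asynchrony and momentum. Each inner iteration of their methods still needs an exchange with a worker. This leaves open how much communication a given speedup requires in total.

We answer this question in the setting of [21], where each machine has access to the whole dataset. The problem is
$$\min_{x\in\mathbb R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Each $f_i$ is convex and $L$-smooth, $h$ is $\mu$-strongly convex and may be nonsmooth, and $\kappa=L/\mu$. One machine needs about $n+\sqrt{n\kappa}$ gradient evaluations [3, 20] and no communication. We ask for the fewest bits that reduce the running time to $T$. Our contributions are as follows.

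(i) We propose a **multi**rate **l**ow-**p**recision **g**radient method, MultiLPG. For every $T$ between $\sqrt\kappa$ and $n+\sqrt{n\kappa}$, it runs in time $\tilde O(T)$ and transmits $\tilde O(d(n+\kappa)/T)$ bits.

(ii) We prove a matching lower bound for arbitrary protocols in high dimension. Consequently, linear speedup on $M$ machines costs $\tilde\Theta(dM(1+\sqrt{\kappa/n}))$ bits once $M$ exceeds a polylogarithm.

(iii) We show that the term $d\kappa/T$ must be paid in messages *to the workers*, even if messages to the master are free. No compression of gradients can remove it.

(iv) We show that $\tilde\Theta(\kappa/T)$ rounds are necessary and sufficient when $T$ is below $\min\{\kappa,\sqrt{n\kappa}\}$ by a polylogarithmic factor. For $\kappa\ge n$, methods that send a separate vector to every worker in every round therefore lose a factor of about $M$.

| Method | Time | Vectors sent | Product |
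|---|---|---|---|
| Mini-batch Katyusha [3] | $(n+\sqrt{n\kappa})/M$ | $M\sqrt\kappa$ | $n\sqrt\kappa+\sqrt n\,\kappa$ |
| DASVRG [12] | $n/M+\sqrt{n\kappa/M}$ | $M+M^{3/2}\sqrt{\kappa/n}$ | $n+M\kappa$ |
| MultiLPG | $(n+\sqrt{n\kappa})/M$ | $M+M\sqrt{\kappa/n}$ | $n+\kappa$ |

*Table 1: Guarantees for $M\le\sqrt n+n/\sqrt\kappa$ machines, with logarithmic factors omitted.*

## 2 Related Work

Earlier work has reduced the length of messages, reduced the number of rounds, and proved lower bounds on each.

**Quantization.** QSGD [2] compresses gradients. Compression in both directions is studied in [21] and in many later papers, recently in [6]. The lower bounds of [9] apply to methods built on a prescribed class of compressors. Tyurin [16] showed that server-to-worker communication limits scalability even when all workers share one objective. His bound concerns nonconvex stochastic problems, zero-respecting algorithms and random sparsification.

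**Variance reduction.** Katyusha [3] accelerates SVRG [10] by pulling the iterate toward a snapshot, and its mini-batch version has linear speedup. Lee, Lin, Ma and Yang [12] asked how to optimize running time, amount of communication and rounds simultaneously. They did so when $\kappa$ is below $n/M$, with limited storage per machine. Our gradient estimator is the nested estimator that Zhou, Xu and Gu [22] introduced for nonconvex problems. At every level of it we apply both the momentum of [3] and a proximal anchor of the kind used in [1].

**Lower bounds.** Bit lower bounds for arbitrary encodings go back to Tsitsiklis and Luo [15]; see also [11, 17]. They rely on the data being split among the machines, so they do not apply to a shared dataset. Lower bounds on rounds appear in [4, 12] for restricted classes of algorithms and in [13, 19] for stochastic oracles. Tradeoffs between time and communication are classical for fixed computation graphs [14]. Our hard instance is a Wishart matrix, and the conditioning step in Lemma 3 is due to Braverman, Hazan, Simchowitz and Woodworth [5].

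To our knowledge, this is the first tight tradeoff between time and bits for (1). The new ingredients are the multirate schedule, its accelerated analysis, and a lower bound that applies although any one machine could solve the problem alone.

**Notation.** $x^*$ minimizes (1) and $P^*=P(x^*)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. $\Pi_X$ is the orthogonal projection onto $X$, and $e_1$ is the first basis vector. We write
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \operatorname{prox}_{\eta h}(x)=\arg\min_y\Big\{h(y)+\tfrac1{2\eta}\|y-x\|^2\Big\}.$$
Logarithms are to base 2 unless written $\ln$. A tilde hides powers of $\log(n\kappa M\Gamma)$, where $\Gamma$ is defined in Assumption 3. It hides no dependence on $d$.

## 3 Preliminary

### 3.1 Low-Precision Representation

Let $Q_\delta(v)$ be a nearest point to $v$ in $\delta\mathbb Z^d$, so that $\|Q_\delta(v)-v\|\le\delta\sqrt d/2$. An integer $a$ has a prefix code of length $O(\log(2+|a|))$. By concavity, $Q_\delta(v)$ can be sent with
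$$O\Big(d\log\Big(2+\frac{\|v\|}{\delta\sqrt d}\Big)\Big)\ \text{bits}.\tag{2}$$
Our algorithm allows $bd$ bits per vector. If a code would be longer, it sends the zero vector instead.

### 3.2 Distributed Network and Protocols

There are $M$ machines. One is the master and the others are workers. A *protocol* runs for $T$ slots. In each slot, each machine may make one oracle call
$$(i,x)\mapsto(f_i(x),\nabla f_i(x)),$$
with any $i$ and any $x$. It then sends a binary string, possibly empty, to each other machine. After slot $T$ the master outputs $x_{out}$.

Every decision is an arbitrary measurable function of a shared random seed and of the answers and strings that the machine has received. Memory and all other computation are free. We measure three worst-case costs besides $T$:

- $B$, the total length of all strings;
- $B^{\downarrow}$, the total length of the strings received by workers;
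- $R$, the number of *rounds*, meaning slots in which some worker receives a nonempty string.

A protocol *solves* (1) if $P(x_{out})-P^*\le\epsilon$ with probability at least $1/2$ on every instance satisfying the assumptions below.

## 4 Algorithm

We make the following assumptions.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2.** The function $h$ is proper, closed, $\mu$-strongly convex and known to all machines. Its minimizer is $0$, and $\kappa=L/\mu\ge1$.

**Assumption 3.** For a known $\Gamma\ge2$, we have $\|\nabla f_i(0)\|\le\Gamma\sqrt{\mu\epsilon}$ for all $i$.

The last assumption fixes the scale, and $\Gamma$ enters the bounds only through its logarithm. Strong convexity gives $P(0)-P^*\le\Gamma^2\epsilon/2$ and $\|x^*\|\le\Gamma\sqrt{\epsilon/\mu}$.

### 4.1 Multirate Algorithm with Double Quantization: MultiLPG

MultiLPG writes its gradient estimate as a sum over levels. Level $j$ is refreshed every $2^j$ iterations from about $4^j$ samples. The master computes the frequent, cheap levels alone. The rare, expensive levels are shared among many machines.

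Fix a target time $T_0\in[\sqrt\kappa,\ n+\sqrt{n\kappa}]$ and set
$$J=\big\lfloor\tfrac12\log\min\{n,\kappa\}\big\rfloor,\qquad \Lambda=J+1,\qquad w_j=\frac{2^{-j}}{\sum_{i=0}^J2^{-i}},$$
$$\theta=\frac1{2\sqrt\kappa},\qquad\eta=\frac1{2L\theta},\qquad \delta=\frac{\sqrt{\mu\epsilon/d}}{8\Lambda L},\qquad S=\lceil\log(8\Gamma^2)\rceil.$$
Let $m$ be the least multiple of $2^J$ that is at least $6\Lambda\sqrt\kappa$. Then $m\le7\Lambda\sqrt\kappa$. Level $j$ uses $M_j$ machines, including the master, where
$$M_j=\big\lceil2^j\sqrt\kappa/T_0\big\rceil\quad(j<J),\qquad M_J=M=\big\lceil(n+\sqrt{n\kappa})/T_0\big\rceil.$$
Since $2^j\le\sqrt n$, we have $M_j\le M$.

**Algorithm 1 (MultiLPG).** Set $\tilde x^0=0$. For each stage $s=0,\dots,S-1$, set $x_0=z_0=\tilde x^s$ and do the following for $t=0,\dots,m-1$.

1. For $j=0,\dots,J$, let $t_j=2^j\lfloor t/2^j\rfloor$. If $t_j=0$, set $(\bar x_t^j,\bar z_t^j)=(x_0,z_0)$. Otherwise let $(\bar x^j_t,\bar z^j_t)$ be the average of $(x_{t'},z_{t'})$ over $t_j-2^j<t'\le t_j$.
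2. Set $\hat x_t=\sum_jw_j\bar x_t^j$, $\hat z_t=\sum_jw_j\bar z_t^j$ and $y_t=\theta\hat z_t+(1-\theta)\hat x_t$. Put $p_t^0=y_t$ and $p_t^j=\bar x_t^j$ for $j\ge1$.
3. For each $j$ such that $2^j$ divides $t$, refresh $g^j$ on $M_j$ machines. For $j<J$, average $\nabla f_i(p_t^j)-\nabla f_i(p_t^{j+1})$ over $48\cdot4^j$ fresh independent uniform indices. For $j=J$, average $\nabla f_i(p_t^J)$ over all $i$.
4. With $u_t=\sum_jg^j$, set $z_{t+1}=\operatorname{prox}_{\eta h}(\hat z_t-\eta u_t)$ and $x_{t+1}=\theta z_{t+1}+(1-\theta)\hat x_t$.

End the stage with $\tilde x^{s+1}=\frac1m\sum_{t<m}\hat x_t$. Output $\tilde x^S$.

The master performs Steps 1, 2 and 4. In Step 3 the indices are divided as evenly as possible among the $M_j$ machines, and both directions are quantized.

**Model Parameter Quantization.** Each participating worker receives $Q_\delta(p)$ for the one or two points $p$ that it needs. It evaluates its gradients at these rounded points.

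**Gradient Quantization.** The worker applies $Q_{L\delta}$ to the average over its share and returns the result. The master weights the replies by the sizes of the shares.

#### 4.1.1 Theoretical Analysis

The error of level $j$ is reused for $2^j$ iterations, so it becomes correlated with the iterates. It remains uncorrelated with the anchor $\bar z^j_t$, and its variance is controlled by the anchors $\bar x_t^j$.

**Lemma 1.** *Run Algorithm 1 without the limit on code length. Then $u_t=\nabla f(y_t)+\sum_{j<J}e_t^j+r_t$, where $\|r_t\|^2\le\mu\epsilon/16$,*
$$\mathbf E\langle e_t^j,\bar z_t^j-x^*\rangle=0\qquad\text{and}\qquad\sum_{j<J}\frac{\mathbf E\|e_t^j\|^2}{w_j}\le L\sum_{j\le J}w_j\,\mathbf ED(\bar x_t^j,y_t).$$

**Theorem 1.** *Under Assumptions 1–3, and with $b=O(\log(\kappa\Gamma))$, Algorithm 1 returns a point with $P(x_{out})-P^*\le\epsilon$ with probability at least $3/4$. Its costs are*
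$$T=O(\Lambda^2T_0\log\Gamma),\qquad B=O\Big(\Lambda^2b\,\frac{d(n+\kappa)}{T_0}\log\Gamma\Big),\qquad R=O\Big(\Lambda\Big(1+\frac\kappa{T_0}\Big)\log\Gamma\Big).$$

**Remarks.** The algorithm has linear speedup up to logarithms, and the average worker exchanges $\tilde O(1+\sqrt{\kappa/n})$ vectors. This is also the number of full gradients computed. Thus all inner iterations together cost about as much as the once-per-epoch synchronizations.

The master waits for each reply and never uses a stale one. A delay of $\tau$ slots per message adds $O(\tau R)$ slots. This does not change the time bound when $\tau\le\min\{T_0,T_0^2/\kappa\}$.

## 5 Lower Bounds

In this section $M$ is arbitrary, $\ell=\lceil\log M\rceil+3$, and
$$n\ge2,\qquad\Gamma\ge50(n+\kappa),\qquad d\ge(2n\kappa M)^C.\tag{3}$$
Here $C$ is a large universal constant, and $c,c_0,c'$ denote small positive universal constants.

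### 5.1 The Cost of Informing the Workers

Put $\rho=1/(100\ell)$ and $\gamma=\rho^2/16$. Call an interval of slots *$k$-quiet* if it has at most $k/2$ slots, and the workers receive at most $\gamma d$ bits in total during all of its slots except the last.

**Lemma 2.** *Assume (3). Let $2\le k\le n$ and $N=\lfloor\sqrt{\kappa/(8k)}\rfloor\ge1$. Every protocol with $T\le\kappa$ that solves (1) has a run whose slots cannot be partitioned into fewer than $c_0N/\ell^3$ intervals that are $k$-quiet.*

Choosing $k$ of order $\ell^6T^2/\kappa$ gives the main lower bound.

**Theorem 2.** *Assume (3). If a protocol solves (1) in time $T\le c\min\{\sqrt{n\kappa}/\ell^3,\ \kappa/\ell^6\}$, then*
$$T\cdot B^\downarrow\ge\frac{c\,d\kappa}{\ell^8}\qquad\text{and}\qquad T\cdot R\ge\frac{c\,\kappa}{\ell^6}.$$

**Remarks.** A short message can correlate a query with information held by another machine. Over many iterations, these small correlations might add up. We handle this with two separate estimates.

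Within a quiet interval, a union bound over all possible messages shows that the workers cannot find a new direction of very low curvature. This estimate has accuracy only of order $1/\ell$. Across intervals, we use the structure of all oracle calls taken together, which holds to much higher accuracy and needs no union bound. A matrix inequality (Lemma 4) joins the two and shows that the progress made in successive intervals is at most additive.

### 5.2 The Cost of Collecting the Gradients

**Theorem 3.** *Assume (3). If a protocol solves (1) in time $T\le n/4$, then $T\cdot B\ge dn/200$.*

### 5.3 The Tradeoff

**Theorem 4.** *Assume (3). Every protocol that solves (1) in time $T\le c'(n+\sqrt{n\kappa})/\ell^3$ satisfies*
$$T\cdot B\ge\frac{c'\,d(n+\kappa)}{\ell^8}.$$
*For every $T_0\in[\sqrt\kappa,\ n+\sqrt{n\kappa}]$, MultiLPG has $T=\tilde O(T_0)$ and $B=\tilde O(d(n+\kappa)/T_0)$.*

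**Remarks.** Up to logarithms, this covers all running times. At time $\tilde O(n+\sqrt{n\kappa})$ one machine suffices. Lemma 2 with $k=2$ shows that no protocol is faster than $\Omega(\sqrt\kappa/\ell^3)$.

The lower bounds use message lengths only to count possible transcripts. They therefore remain true if a broadcast is charged once, whereas the upper bound pays separately for each recipient.

## 6 Conclusion

For strongly convex finite sums in high dimension, the optimal product of parallel time and communicated bits is $d(n+\kappa)$, up to logarithmic factors. Plain rounding in both directions attains it, provided that different workers are contacted at different rates. The exact logarithmic factors and the tradeoff in low dimension remain open, and we have not treated nonconvex objectives.

# Supplementary Materials

## 7 Convergence Analysis for MultiLPG

***Proof of Lemma 1.*** Rounding changes a worker's reply by at most $\frac32L\delta\sqrt d$. Let $r_t$ be the total effect of rounding on $u_t$. Then $\|r_t\|\le2\Lambda L\delta\sqrt d=\sqrt{\mu\epsilon}/4$.

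For $j<J$, let $e_t^j$ be the unrounded level-$j$ average minus $\nabla f(p_t^j)-\nabla f(p_t^{j+1})$. The decomposition of $u_t$ follows by telescoping.

The points $p_t^j$, $p_t^{j+1}$ and $\bar z_t^j$ have not changed since iteration $t_j$, and they were determined before the indices of that iteration were drawn. Given these points, $e^j_t$ has mean zero. This proves the identity, and also gives
$$\mathbf E\|e_t^j\|^2\le\frac1{48\cdot4^j}\,\mathbf E\,\frac1n\sum_i\|\nabla f_i(p_t^j)-\nabla f_i(p_t^{j+1})\|^2.$$

Convexity and smoothness imply $\frac1n\sum_i\|\nabla f_i(p)-\nabla f_i(y)\|^2\le2LD(p,y)$ for all $p,y$. Insert $\nabla f_i(y_t)$ between the two gradients and use $4^{-j}\le4w_j^2$:
$$\mathbf E\|e_t^j\|^2\le\frac{Lw_j^2}3\,\mathbf E\big[D(p_t^j,y_t)+D(p_t^{j+1},y_t)\big].$$
Divide by $w_j$ and sum over $j$. The claim follows from $D(p_t^0,y_t)=0$ and $w_{j-1}=2w_j$. $\square$

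***Proof of Theorem 1.*** We first ignore the limit on code length.

*One iteration.* Define the convex function
$$\Phi(x,z)=P(x)-P^*+L\theta^2\|z-x^*\|^2,$$
and write $\Phi_t=\Phi(x_t,z_t)$. Note that $L\theta^2=\mu/4$. Let $l_t(x)=f(y_t)+\langle\nabla f(y_t),x-y_t\rangle$ and $\Delta_t=\sum_jw_j\|z_{t+1}-\bar z_t^j\|^2$.

We have $\|x_{t+1}-y_t\|^2\le\theta^2\Delta_t$. Smoothness of $f$ and convexity of $h$ give
$$P(x_{t+1})\le\theta\big[l_t(z_{t+1})+h(z_{t+1})\big]+(1-\theta)\sum_jw_j\big[P(\bar x_t^j)-D(\bar x_t^j,y_t)\big]+\frac{L\theta^2}2\Delta_t.$$

The point $z_{t+1}$ minimizes $h(z)+\langle u_t,z\rangle+L\theta\sum_jw_j\|z-\bar z_t^j\|^2$, which is $(\mu+2L\theta)$-strongly convex. Compare its values at $z_{t+1}$ and $x^*$, and use $l_t(x^*)\le f(x^*)$:
$$\begin{aligned}l_t(z_{t+1})+h(z_{t+1})\le{}&P^*-\langle u_t-\nabla f(y_t),z_{t+1}-x^*\rangle-\frac\mu2\|z_{t+1}-x^*\|^2\\&+L\theta\Big[\sum_jw_j\|\bar z_t^j-x^*\|^2-\|z_{t+1}-x^*\|^2-\Delta_t\Big].\end{aligned}$$

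By Lemma 1, $\mathbf E\langle e_t^j,z_{t+1}-x^*\rangle=\mathbf E\langle e_t^j,z_{t+1}-\bar z_t^j\rangle$. Young's inequality then gives
$$-\theta\,\mathbf E\langle u_t-\nabla f(y_t),z_{t+1}-x^*\rangle\le\mathbf E\Big[\frac{L\theta^2}2\Delta_t+\sum_{j<J}\frac{\|e_t^j\|^2}{2Lw_j}+\frac{\theta\mu}2\|z_{t+1}-x^*\|^2\Big]+\frac{\theta\epsilon}{32}.$$

Combine the three displays. The terms in $\Delta_t$ cancel. Since $1-\theta\ge1/2$, Lemma 1 shows that the terms in $D$ absorb the variances. We obtain
$$\mathbf E\Phi_{t+1}\le\sum_jw_j\,\mathbf E\Phi(\bar x_t^j,\bar z_t^j)-\theta\,\mathbf E[P(\hat x_t)-P^*]+\frac{\theta\epsilon}{32}.\tag{4}$$

*One stage.* Convexity and nonnegativity of $\Phi$ give
$$\sum_{t<m}\Phi(\bar x_t^j,\bar z_t^j)\le2^j\Phi_0+\sum_{t=1}^m\Phi_t.$$
Also $\sum_jw_j2^j\le\Lambda$ and $\Phi_0\le\frac32(P(\tilde x^s)-P^*)$. Summing (4) over $t$ therefore yields
$$\mathbf E[P(\tilde x^{s+1})-P^*]\le\frac{3\Lambda}{2\theta m}\mathbf E[P(\tilde x^s)-P^*]+\frac\epsilon{32}\le\frac12\mathbf E[P(\tilde x^s)-P^*]+\frac\epsilon{32}.$$
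After $S$ stages the expected error is at most $\epsilon/8$. The error exceeds $\epsilon$ with probability at most $1/8$.

*Precision.* Induction on (4) gives $\mathbf E\Phi_t\le\mathbf E\Phi_0+m\theta\epsilon/32=O((\Gamma^2+\Lambda)\epsilon)$ in every stage. Each $p_t^j$ is a convex combination of the $x_{t'}$ and $z_{t'}$, so $\mathbf E\|p_t^j\|^2=O((\Gamma^2+\Lambda)\epsilon/\mu)$.

There are at most $S\Lambda m$ such points. By Markov's inequality, with probability at least $7/8$ they all have norm at most $(\kappa\Gamma)^{O(1)}\sqrt{\epsilon/\mu}$. All replies then have norm at most $(\kappa\Gamma)^{O(1)}\sqrt{\mu\epsilon}$. By (2), a limit of $b=O(\log(\kappa\Gamma))$ bits per coordinate is never reached on this event. The success probability is thus at least $3/4$.

*Costs per stage.* Level $j<J$ is refreshed $m/2^j$ times. A refresh takes $O(1+4^j/M_j)=O(2^jT_0/\sqrt\kappa)$ slots and sends at most $3(M_j-1)\le3\cdot2^j\sqrt\kappa/T_0$ vectors. Each such level therefore uses $O(\Lambda T_0)$ slots and $O(\Lambda\kappa/T_0)$ vectors.

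Level $J$ is refreshed $O(\Lambda(1+\sqrt{\kappa/n}))$ times. A refresh takes $O(1+n/M)$ slots and sends at most $2(M-1)$ vectors. The totals are $O(\Lambda T_0)$ slots and $O(\Lambda(n+\kappa)/T_0)$ vectors.

A level $j<J$ communicates only if $2^j>T_0/\sqrt\kappa$. The number of rounds is thus $O(m\sqrt\kappa/T_0+m/2^J)=O(\Lambda(1+\kappa/T_0))$. Summing the slots and vectors over the levels, and multiplying all costs by $S$, completes the proof. $\square$

## 8 Proof of Theorem 2

Rescaling $x$ and the objective lets us choose $L$ and $\epsilon$ freely without changing $\kappa$ or $\Gamma$. We use three groups of standard facts.

**(S1)** Let an $a\times a'$ matrix, $a\ge a'$, have independent $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-dt^2/2}$, its singular values lie within $\sqrt{a'/d}+t$ of $\sqrt{a/d}$ [7].

**(S2)** If $a=a'=d$, the matrix equals $O_1G'O_2^\top$, where $O_1,O_2$ are orthogonal, $O_2e_1=e_1$, and $G'$ is upper bidiagonal. Its entries satisfy $\sqrt d\,G'_{ii}\sim\chi_{d-i+1}$ and $\sqrt d\,G'_{i,i+1}\sim\chi_{d-i}$ [8].

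**(S3)** A 1-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\Pr(\phi-\mathbf E\phi>t)\le e^{-t^2/2}$. A coordinate $\upsilon$ of a uniform unit vector in $\mathbb R^a$ satisfies $\mathbf Ee^{t\upsilon}\le e^{t^2/(2a)}$. The unit sphere in $\mathbb R^a$ has a $1/4$-net of size at most $9^a$. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets. See, for example, [7, 18].

### 8.1 The Instance

Fix $k$ and $N$ as in Lemma 2. By leaving fewer than $k$ coordinates unused, we may assume that $k$ divides $d$. Let $G\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries, and split its rows into equal blocks $G_1,\dots,G_k$.

For each $j$, let $\lfloor n/k\rfloor$ of the components equal
$$\tfrac12\|G_jx\|^2-x_1/k.$$
The remaining components are zero, and we discard calls to them. Take $L=4$, $\mu=4/\kappa$ and $h(x)=\frac\mu2\|x\|^2$. With $\beta=\lfloor n/k\rfloor/n\ge1/(2k)$, we have $P=\beta F$, where
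$$F(x)=\tfrac12\|Gx\|^2-x_1+\tfrac\lambda2\|x\|^2,\qquad\lambda=\mu/\beta\le N^{-2}.$$
Set $\epsilon=\beta N/10$. Then $\mu\epsilon\ge1/(5k\kappa)$, so Assumption 3 follows from (3).

Let $r=\lceil\rho d/100\rceil$. Let $E$ be the span of the right singular vectors for the $r$ smallest singular values of $G$. Under (3), the following hold together with probability at least $0.99$:
$$\max_j\|G_j\|\le2,\qquad\min F\le-\frac N5,\qquad\|(I-\Pi_E)x\|\le\frac{400}\rho\|Gx\|\ \text{ for all }x.\tag{5}$$

The first claim follows from (S1), and it implies Assumption 1. For the third, (S1) shows that the first $d-r$ columns of $G$ have least singular value at least $\rho/400$. By the min-max principle, the $(r+1)$-st smallest singular value of $G$ is at least as large.

For the second claim, use (S2). With high probability, the two nonzero entries in each of the first $N$ rows of $G'$ are within $1/(10N)$ of 1. Define $x$ by $(O_2^\top x)_i=(-1)^{i-1}\max\{N-i+1,0\}$. Then $x_1=N$, $\|Gx\|^2\le1.44N$ and $\lambda\|x\|^2\le N$. The best multiple of $x$ has $F\le-N/4.88$.

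### 8.2 The Structure of a Sequence of Calls

Consider any sequence of at most $q=5kMT$ calls $(j,x)$ to the blocks. We maintain a subspace $X$, initially $\operatorname{span}(e_1)$. For each block we maintain a subspace $Y_j$, initially $\{0\}$, and a matrix $W_j$, initially $G_j^\top G_j$.

A call with $x\in Y_j$ is redundant and is skipped. The $p$-th nonredundant call is processed as follows.

1. Let $\xi_p$ be the normalized component of $x$ orthogonal to $X$, or $0$ if $x\in X$. Add it to $X$.
2. Let $u_p$ be the normalized component of $x$ orthogonal to $Y_j$. Add it to $Y_j$.
3. Define the *row* $a_p=W_ju_p/\sqrt{u_p^\top W_ju_p}$. Replace $W_j$ by $W_j-a_pa_p^\top$.
4. Let $v_p$ be the normalized component of $a_p$ orthogonal to $X$. Add it to $X$.

Let $A$, $U$, $V$ and $\Xi$ be the matrices with columns $a_p$, $u_p/\sqrt k$, $v_p$ and $\xi_p$. The construction has three properties.

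**(F1)** The vector $e_1$, the nonzero $\xi_p$ and the $v_p$ form an orthonormal basis of $X$.

**(F2)** We have $UU^\top=\frac1k\sum_j\Pi_{Y_j}$. The matrix $Z=U^\top V$ is strictly lower triangular, and $\|Z\|\le1$.

**(F3)** Each $W_j$ is positive semidefinite and vanishes on $Y_j$. Hence the rows determine all answers given so far. Moreover $\|A^\top x\|\le\|Gx\|$ for all $x$, with equality if $x\in\bigcap_jY_j$.

Call the sequence *adaptive* if each call, and the decision to stop, is a measurable function of the earlier rows.

**Lemma 3.** *Suppose $d\ge4kq^2$. For every adaptive sequence and every $t>0$,*
$$\Pr(\|A-U-V\|>t)\le e^{3q^2-dt^2/8},\qquad\Pr(\|\Xi^\top\Pi_E\|>t)\le9^{r+q}e^{-dt^2/16}.$$

*Proof.* We first show by induction that, given the rows so far, the $W_j$ are independent and each has the law of $H^\top H$. Here $H$ has $d/k-\dim Y_j$ independent rows with law $\mathcal N(0,(I-\Pi_{Y_j})/d)$.

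At call $p$, the vector $Hu_p$ is independent of $H(I-u_pu_p^\top)$. Rotate the rows of $H$ so that $Hu_p$ points along the first axis. This preserves $H^\top H$ and the conditional law of $H(I-u_pu_p^\top)$. The first row is now
$$a_p=\|Hu_p\|\,u_p+g,\qquad g\sim\mathcal N\big(0,(I-\Pi_{Y_j})/d\big),$$
where $Y_j$ has been updated and $g$ is independent of $Hu_p$. The other rows are independent of $a_p$ and form the new $W_j$. This completes the induction. It also shows that Steps 3 and 4 are well defined almost surely.

*First bound.* Take $X$ as it is just before Step 4, so that $\dim X\le2q$. Let $\phi$ be $\sqrt d$ times the norm of column $p$ of $A-U-V$. Then
$$\phi^2=d\big(\|Hu_p\|-k^{-1/2}\big)^2+d\|\Pi_Xg\|^2+d\big(\|(I-\Pi_X)g\|-1\big)^2.$$
If $a\le a'$ and $(a'-a)^2\le a'$, then $\mathbf E(\chi_a-\sqrt{a'})^2\le\mathbf E(\chi_a^2-a')^2/a'\le3$. Given the past, we therefore have $\mathbf E\phi^2\le2q+6$.

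The variable $\phi$ is a 1-Lipschitz function of a standard Gaussian vector. By (S3), again given the past,
$$\mathbf Ee^{\phi^2/8}\le e^{(\mathbf E\phi)^2/4}\,\mathbf Ee^{(\phi-\mathbf E\phi)_+^2/4}\le2e^{(q+3)/2}\le e^{3q}.$$
Multiply over the calls and apply Markov's inequality to the Frobenius norm of $A-U-V$.

*Second bound.* Let $O\in\mathbb R^{d\times r}$ be a uniformly random orthonormal basis of $E$. Fix a unit vector $w\in\mathbb R^r$ and put $\psi=Ow$. Let $X_p$ be the space $X$ before call $p$. Let $\mathcal G_p$ be generated by the first $p-1$ rows and by $\Pi_{X_p}\psi$. These form a filtration. The vector $\xi_p$ is $\mathcal G_p$-measurable, and $\langle\xi_p,\psi\rangle$ is $\mathcal G_{p+1}$-measurable.

Condition on the first $p-1$ rows. By the induction above, the joint law of the matrices $G_j^\top G_j$ is invariant under conjugation by any orthogonal map that fixes $X_p$ pointwise. The law of $\psi$ is therefore invariant under these maps.

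Given $\mathcal G_p$, the component of $\psi$ in $X_p^\perp$ is thus spherically symmetric and has norm at most 1. Since $\dim X_p^\perp\ge d/2$, (S3) gives
$$\mathbf E\big[e^{s\langle\xi_p,\psi\rangle}\mid\mathcal G_p\big]\le e^{s^2/d}\qquad\text{for all }s.$$
Pad $\Xi$ with zero columns to width $q$. For each fixed unit vector $\alpha\in\mathbb R^q$, we obtain $\Pr(\alpha^\top\Xi^\top Ow>t/2)\le e^{-dt^2/16}$. A union bound over nets for $\alpha$ and $w$ finishes the proof. $\square$

The next lemma makes the progress of successive intervals additive.

**Lemma 4.** *Let $Z$ be strictly lower triangular with $\|Z\|\le1$. Split its indices into consecutive groups, and let $Z_1,Z_2,\dots$ be the diagonal blocks. Then*
$$\|(I+Z)^{-1}\|\le2\sum_a\|(I+Z_a)^{-1}\|.$$

*Proof.* The matrix $H=(I+Z)^{-1}$ is block lower triangular. Its diagonal blocks are $(I+Z_a)^{-1}$; call their norms $\sigma_a$. For $y=(I+Z)w$ we have $\langle y,Hy\rangle=\langle(I+Z)w,w\rangle\ge0$. Hence $H+H^\top\succeq0$.

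For $a>a'$, the $(a,a')$ block of $H+H^\top$ is $H_{aa'}$. The Cauchy–Schwarz inequality for this semidefinite form gives $\|H_{aa'}\|\le2\sqrt{\sigma_a\sigma_{a'}}$. The same bound is trivial for $a\le a'$. So $\|H\|$ is at most the norm of the rank-one matrix $(2\sqrt{\sigma_a\sigma_{a'}})_{a,a'}$, which is $2\sum_a\sigma_a$. $\square$

### 8.3 The Good Event

Fix the seed of the protocol and put $\zeta=\rho^{3/2}/400$. We apply Lemma 3 to two kinds of sequences.

**The full sequence.** List the calls of all machines in the order of their slots, breaking ties by machine index. Let $X^*$ be the span of the resulting $X$ and of $x_{out}$. Append a *final batch* that first submits $x_{out}$ to block 1 and then submits a basis of $X^*$ to every block.

This sequence has at most $q$ calls, and it is adaptive by (F3). From now on, $A,U,V,Z$ refer to it. At its end every $Y_j$ equals $X^*$, so
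$$UU^\top x=x\quad\text{and}\quad\|A^\top x\|=\|Gx\|\qquad\text{for all }x\in X^*.\tag{6}$$
By Lemma 3 and (3), with probability at least $0.99$,
$$\|A-U-V\|\le\zeta/(2N).\tag{7}$$

**Replays.** A *scenario* consists of an interval of slots, a set $\mathcal W$ of workers, and a list of strings of total length at most $\gamma d$. The list prescribes what each member of $\mathcal W$ receives from each machine in every slot of the interval except the last. Writing the list with a separator symbol shows that there are at most $T^22^M3^{\gamma d+M^2T+1}$ scenarios.

The *replay* of a scenario starts with all the actual calls made before the interval. Their rows determine the state of every machine at the start of the interval. The replay then runs only the workers in $\mathcal W$ through the interval, giving them the prescribed strings.

For a fixed scenario this is an adaptive sequence on the same matrix $G$. Denote its matrices by $A',U',V',\Xi'$. By Lemma 3, the bounds
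$$\|A'-U'-V'\|\le\rho,\qquad\|\Xi'^\top\Pi_E\|\le\sqrt\rho\tag{8}$$
fail with probability at most
$$e^{3q^2-\rho^2d/8}+9^{q+1}e^{-\rho d/25}\le e^{O(q^2)-\rho^2d/8}.$$
Since $\gamma\ln3<0.07\rho^2$, a union bound and (3) show that (8) holds for all scenarios with probability at least $0.99$.

The *good event* is that (5) and (7) hold, and that (8) holds for every scenario. It has probability at least $0.9$ for each seed. On this event we may choose a scenario after seeing the run.

### 8.4 One Quiet Interval

**Lemma 5.** *On the good event, let $\mathcal I$ be a $k$-quiet interval of the run. Let $Z_{\mathcal I}$ be the diagonal block of $Z$ belonging to its calls. Then $\|(I+Z_{\mathcal I})^{-1}\|\le8/\zeta^2$.*

*Proof.* Let $\alpha$ be a unit vector supported on the calls of $\mathcal I$. It suffices to show that $\langle\alpha,(I+Z_{\mathcal I})\alpha\rangle\ge\zeta^2/8$.

Put $\psi=V\alpha$. This is a unit vector in $X^*$. It is orthogonal to $X_{old}$, the space $X$ at the start of $\mathcal I$.

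*Case 1: $\|G\psi\|>\zeta$.* We have $V^\top\psi=\alpha$, and $\|U^\top\psi\|=1$ by (6). Using (6) and (7),
$$2\langle\alpha,(I+Z_{\mathcal I})\alpha\rangle=\|U^\top\psi+V^\top\psi\|^2\ge(\|G\psi\|-\zeta/2)^2\ge\zeta^2/4.$$

*Case 2: $\|G\psi\|\le\zeta$.* For a set $\mathcal W$ of workers, let $X(\mathcal W)$ be the span of $X_{old}$ and of the points that these workers submit during $\mathcal I$. Put
$$\omega(\mathcal W)=\|\Pi_{X(\mathcal W)}\psi\|^2.$$
Then $0\le\omega\le1$ and $\omega(\emptyset)=0$. Let $\mathcal W_j$ be the set of workers that call block $j$ during $\mathcal I$. We claim that, for every $\mathcal W$,
$$\omega(\mathcal W)\le\frac1k\sum_{j=1}^k\omega(\mathcal W\cap\mathcal W_j)+9\rho.\tag{9}$$

Since $\mathcal I$ is quiet, the strings actually received by $\mathcal W$ define a scenario. In its replay, these workers submit exactly the points that they submit in the run. By (F1) and $\psi\perp e_1$,
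$$\omega(\mathcal W)\le\|\Xi'^\top\psi\|^2+\|V'^\top\psi\|^2.$$
By (5), $\|(I-\Pi_E)\psi\|\le\sqrt\rho$. Hence (8) gives $\|\Xi'^\top\psi\|\le2\sqrt\rho$. By (F3) and (8),
$$\|V'^\top\psi\|\le\|U'^\top\psi\|+\zeta+\rho\le\|U'^\top\psi\|+2\rho.$$
Since $\|U'^\top\psi\|\le1$, it follows that $\omega(\mathcal W)\le\|U'^\top\psi\|^2+9\rho$. The space $Y_j$ of the replay is contained in $X(\mathcal W\cap\mathcal W_j)$. Now (F2) proves (9).

Apply (9) $\ell$ times, starting from the set $\mathcal W_{all}$ of all workers. With $j_1,\dots,j_\ell$ independent and uniform on $\{1,\dots,k\}$,
$$\omega(\mathcal W_{all})\le9\rho\ell+\Pr(\mathcal W_{j_1}\cap\dots\cap\mathcal W_{j_\ell}\ne\emptyset)\le0.09+M2^{-\ell}<\frac14.$$
The second inequality holds because each worker calls at most $k/2$ blocks during $\mathcal I$.

The master also calls at most $k/2$ blocks during $\mathcal I$. For every other block, the vectors $u_p$ with $p$ in $\mathcal I$ lie in $X(\mathcal W_{all})$. The vectors $u_p$ of any one block are orthonormal. Therefore
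$$\|Z_{\mathcal I}\alpha\|^2=\frac1k\sum_{p\text{ in }\mathcal I}\langle u_p,\psi\rangle^2\le\frac12+\frac12\cdot\frac14=\frac58.$$
Hence $\langle\alpha,(I+Z_{\mathcal I})\alpha\rangle\ge1-\sqrt{5/8}\ge\zeta^2/8$. $\square$

### 8.5 Joining the Intervals

***Proof of Lemma 2.*** Over the random instance and the seed, the good event has probability at least $0.9$. The protocol succeeds with probability at least $0.99/2$. So there is a successful run on the good event.

Suppose that its slots can be partitioned into $K\le\zeta^2N/1800$ quiet intervals. In the final batch, every $u_p$ lies in $X^*$ and every $v_p$ is orthogonal to $X^*$. That diagonal block of $Z$ is therefore zero. Lemmas 4 and 5 give
$$\sigma:=\|(I+Z)^{-1}\|\le2(8K/\zeta^2+1)\le N/100.$$

Let $x=x_{out}$ and $g=U^\top x+V^\top x$. By (6), $g=(I+Z^\top)U^\top x$ and $\|U^\top x\|=\|x\|$. Hence $\|x\|\le\sigma\|g\|$. By (6) and (7),
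$$\|Gx\|\ge\|g\|-\frac\zeta{2N}\|x\|\ge\frac{\|g\|}2.$$
The columns of $V$ are orthonormal and orthogonal to $e_1$, so
$$x_1^2\le\|x\|^2-\|V^\top x\|^2=\|U^\top x\|^2-\|g-U^\top x\|^2\le2\|x\|\|g\|\le8\sigma\|Gx\|^2.$$
It follows that
$$F(x)\ge\tfrac12\|Gx\|^2-\sqrt{8\sigma}\,\|Gx\|\ge-4\sigma\ge-N/25.$$
By (5), $F(x)-\min F>N/10$, which means $P(x)-P^*>\epsilon$. This contradicts success. Since $\zeta^2$ is a constant multiple of $\ell^{-3}$, the lemma follows. $\square$

***Proof of Theorem 2.*** Put $\Theta=\kappa/(\ell^6T)$. The hypothesis gives $\Theta\ge1/c$, so $\kappa$ is large. Every single slot is a 2-quiet interval. Lemma 2 with $k=2$ thus gives $T\ge c_0\sqrt\kappa/(8\ell^3)$.

Let $C_1$ be a large constant, chosen after $c_0$ and before $c$. Set $k=\lceil C_1\ell^6T^2/\kappa\rceil$. The lower bound on $T$ and the hypothesis give
$$2\le k\le2C_1\ell^6T^2/\kappa\le n,\qquad N\ge\frac{\ell^3\Theta}{8\sqrt{C_1}}\ge1.$$

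Take the run supplied by Lemma 2, and partition its slots greedily into maximal $k$-quiet intervals. There are at least $c_0\Theta/(8\sqrt{C_1})$ intervals. At most $3T/k\le3\Theta/C_1$ of them have the full length $\lfloor k/2\rfloor$.

Remove these intervals and the last one. For large $C_1$ and small $c$, at least $c_0\Theta/(16\sqrt{C_1})$ intervals remain. By maximality, the workers receive more than $\gamma d$ bits during the slots of each of them. Hence
$$\min\Big\{R,\ \frac{B^\downarrow}{\gamma d}\Big\}\ge\frac{c_0}{16\sqrt{C_1}}\cdot\frac\kappa{\ell^6T}.$$
Both claims follow, since $\gamma$ is a constant multiple of $\ell^{-2}$. $\square$

## 9 Proofs of Theorems 3 and 4

***Proof of Theorem 3.*** Take $h(x)=\frac12\|x\|^2$, $\epsilon=1/4$ and $f_i(x)=-\langle b_i,x\rangle$, where
$$b_i=\vartheta+s\Big(g_i-\frac1n\sum_{i'}g_{i'}\Big),\qquad s=\frac{10n}{\sqrt d}.$$
Here $\vartheta$ is a uniform unit vector and the $g_i$ are independent standard Gaussian vectors. With probability at least $0.99$, all $\|b_i\|$ are at most $1+20n$, and the assumptions hold. We have $x^*=\vartheta$, so success means $\|x_{out}-\vartheta\|^2\le1/2$.

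Fix the seed and an index $i$, and let $b_{-i}$ collect the other $n-1$ vectors. Given $\vartheta$, this collection is Gaussian with mean $\mathbf 1\otimes\vartheta$ and covariance $s^2(I-\mathbf 1\mathbf 1^\top/n)\otimes I_d$. The first factor has eigenvalue $s^2/n$ along $\mathbf 1$. Comparing with the centered Gaussian of the same covariance bounds the mutual information, in nats:
$$I(\vartheta;b_{-i})\le\frac{n(n-1)}{2s^2}\le\frac d{200}.$$

Let $\mathcal E_i$ be the event that the protocol succeeds, the master never calls $f_i$, and the machines that do call $f_i$ send at most $d/50$ bits in total. Given the set of those machines and the strings they send, all other machines can be simulated from $b_{-i}$. On $\mathcal E_i$, the output therefore lies in a list determined by $b_{-i}$, of size at most $2^M3^{d/50+M^2T+1}\le e^{d/20}$.

By (S3), a fixed point is within $1/\sqrt2$ of a uniform unit vector with probability at most $e^{-d/4}$. If $\vartheta$ were independent of $b_{-i}$, the list would contain such a point with probability at most $e^{-d/5}$. Data processing for relative entropy now gives
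$$\Pr(\mathcal E_i)\le\frac{d/200+\ln2}{d/5}\le0.03.$$

Suppose that $TB<dn/200$. Each machine calls at most $T$ components, so each bit is counted for at most $T$ indices $i$. At most $n/4$ indices can violate the bit condition, and the master calls at most $n/4$ indices. On a successful run on a valid instance, at least $n/2$ of the events $\mathcal E_i$ therefore occur. Such runs then have probability at most $0.06$, whereas they must have probability at least $0.99/2$. $\square$

***Proof of Theorem 4.*** If $\kappa\ge\ell^6n$, then $T\le2c'\sqrt{n\kappa}/\ell^3\le2c'\kappa/\ell^6$. Theorem 2 applies, and $\kappa\ge(n+\kappa)/2$.

If $\kappa<\ell^6n$, then $T\le2c'n\le n/4$. Theorem 3 applies, and $n\ge(n+\kappa)/(2\ell^6)$.

The upper bound is Theorem 1. $\square$
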